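# Meet and Match: Which Hospitals Can Always Trade?

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-hospital kidney exchange, each hospital owns some vertices of a compatibility graph and may hide vertices in order to match them itself. The Mix-and-Match mechanism of Ashlagi, Fischer, Kash, and Procaccia achieves strategyproofness by splitting the hospitals into two sides and forbidding exchanges between hospitals on the same side. It may therefore leave two compatible vertices unmatched even when nobody competes for either. We ask which pairs of hospitals can be promised that this never happens.

We prove that under every deterministic or universally strategyproof mechanism these pairs form a triangle-free graph. Hence no such mechanism for three or more hospitals always returns a maximal matching, and a balanced bipartition makes the promise to as many pairs as possible.

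Longer odd cycles, however, are not an obstacle. Suppose that the pairs of hospitals between which exchanges are feasible can be ordered with no increasing cycle. We give a deterministic strategyproof mechanism that then always returns a maximal matching, and so attains the optimal deterministic approximation ratio of 2. This covers all bipartite networks of hospitals, all cycles of length at least five, and networks of arbitrarily large chromatic number. Bipartiteness turns out to be the exact condition for a stronger guarantee, even under strategyproofness in expectation.

## 1. Introduction

A kidney exchange matches incompatible donor-patient pairs so that each donor gives to the patient of the other pair. The pairs are enrolled by hospitals, which may care mainly about their own patients. A hospital can sometimes help more of them by performing a few exchanges privately and reporting only the remaining pairs. A mechanism is *strategyproof* (SP) if this never pays.

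Ashlagi, Fischer, Kash, and Procaccia [2] gave an SP mechanism $\mathrm{Match}_\Pi$ for each bipartition $\Pi$ of the hospitals. It first secures a maximum matching inside every hospital, and it allows exchanges between hospitals only across $\Pi$. Drawing $\Pi$ at random gives Mix-and-Match, which matches at least half the optimal number of patients in expectation. The bipartition is there to exclude odd cycles of hospitals, which the authors identify as the reason why the naive mechanism without it can be manipulated.

This has a cost that the approximation ratio does not show. Suppose that two pairs, in different hospitals, are compatible with each other and with nobody else. Their exchange takes nothing from anyone, and yet Mix-and-Match refuses it half of the time. Ashlagi et al. remark that hospitals may find refusals of this kind hard to accept. We ask whether they are necessary:

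*Which pairs of hospitals can an SP mechanism promise never to refuse such an exchange? Must these pairs form a bipartite graph?*

Call a pair of hospitals *reliable* if the mechanism matches every isolated edge between them, in every instance. Call a mechanism *non-wasteful* if it always returns an inclusion-maximal matching. We also allow for a public *network*, a graph on the hospitals that says which of them can exchange at all, for instance because a kidney can be shipped between them in time. The model of [2] is the complete network. From now on we refer to hospitals as agents.

**Our results.** In Section 4 we prove our main impossibility result.

> **Corollary 4.3.** *The reliable pairs of a deterministic or universally SP mechanism form a triangle-free graph. In particular, on the complete network with $n\ge3$ agents, no such mechanism is non-wasteful.*

The result assumes no approximation guarantee, no anonymity, and no priority for internal exchanges. By Mantel's theorem at most $\lfloor n^2/4\rfloor$ pairs are reliable, and this number is reached only by the pairs that cross a balanced bipartition.

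One might expect the argument to extend to every odd cycle, but it does not. In Section 5 we introduce Meet-and-Match, which lets pairs of agents meet in a fixed order, called a *schedule*, and gives priority to earlier meetings. An *echo* is a cycle of the network along which the meetings occur in order, so that an agent's influence can return to it.

> **Theorem 5.1.** *If the schedule has no echo, then Meet-and-Match is SP and non-wasteful on the network, and hence provides a 2-approximation.*

The condition is exact for mechanisms that maximize a weight determined by the owners of each edge, with positive weights that are distinct for distinct pairs of agents (Theorem 5.2). Echo-free schedules exist for many non-bipartite networks. For networks of minimum degree above $3n/8$ we get a complete answer: a deterministic non-wasteful SP mechanism exists if and only if there is no triangle (Corollary 5.4).

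In Section 6 we identify the guarantee for which odd cycles are the obstacle.

> **Theorem 6.1.** *A network admits a mechanism that is SP in expectation and, on every instance, matches in expectation at least as many vertices as the naive mechanism, if and only if the network is bipartite.*

We also draw a consequence for *local* mechanisms, whose decision about an isolated edge depends only on that edge. No lottery over local deterministic SP mechanisms has a ratio below $2-1/\lceil n/2\rceil$ (Corollary 6.2). Mix-and-Match is asymptotically optimal in this class.

**Open problems and future work.** We do not know whether a mechanism for three agents can be non-wasteful if it need only be SP in expectation. Nor do we have an exact description of the sparse networks that admit a deterministic non-wasteful SP mechanism. Triangle-freeness is necessary and an echo-free schedule is sufficient.

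## 2. Related Work

**Work on incentives of hospitals.** The model goes back to Roth, Sönmez, and Ünver [10], who showed that efficiency and strategyproofness conflict. Ashlagi and Roth [3] study it in large random markets. The closest work to ours is [2]. It proves that deterministic SP mechanisms cannot beat the ratio 2, and shows by example that the naive mechanism with serial tie-breaking fails for three agents. That example does not rule out other non-wasteful mechanisms.

Caragiannis, Filos-Ratsikas, and Procaccia [5] obtain a $3/2$-approximation for two agents that is SP in expectation, and also consider inclusion-maximal mechanisms for two agents. In that case existence is not in doubt, since $\mathrm{Match}_\Pi$ is such a mechanism. Esfandiari and Kortsarz [7] give a deterministic 2-approximation for $n$ agents under which hiding gains at most $2\lceil\log_2n\rceil$ vertices. We know of no earlier work that settles the existence of non-wasteful SP mechanisms for three agents, or that gives a deterministic SP 2-approximation on a non-bipartite network.

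We borrow several ideas. The analysis of alternating paths comes from [2], and both [2] and [5] use weights to favor internal edges. Our gadgets generalize the path of three vertices with a common owner that appears in the example of [10].

**Work on ordered edges and Ramsey arguments.** Edge orders with no increasing cycle are known in the theory of gossip, where they express that no one hears their own information [11]. The good edge-labellings of [1] impose a related, stronger condition. Using Ramsey theory to remove an algorithm's dependence on irrelevant features of its input is a classical device; see Yao [12].

## 3. Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents. An instance is a finite graph $G$ whose vertex set is partitioned into possibly empty sets $V_1,\dots,V_n$. Each agent has its own infinite supply of vertex names, and mechanisms may depend on names. An edge is *internal* if its ends have the same owner, and *external* otherwise. It is *isolated* if it forms a connected component.

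For a matching $M$, let $u_i(M)$ be the number of matched vertices of $V_i$, and let $d_i(M)$ be the number of unmatched ones. A mechanism $f$ maps each instance to a matching or to a lottery over matchings. For lotteries, $u_i$ and $d_i$ denote expectations. The mechanism is an *$\alpha$-approximation* if its expected size is always at least $1/\alpha$ times the size of a maximum matching.

We use the incentive constraint of [2]. Agent $i$ may hide a set $X\subseteq V_i$, so that the mechanism returns $f(G-X)$. The agent then adds a maximum matching on $X$ together with its other unmatched vertices. The mechanism is *SP* (for lotteries, *SP in expectation*) if the resulting utility never exceeds $u_i(f(G))$. It is *universally SP* if it is a lottery over deterministic SP mechanisms.

Our negative results use only one consequence of this definition:

$$
d_i(f(G))\le d_i(f(G-X))\quad\text{whenever $X\subseteq V_i$ and $G[X]$ has a perfect matching.}\tag{1}
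$$

A *network* is a simple graph $H$ on $N$, and its edges are called *links*. A mechanism *on $H$* is defined on those instances in which every external edge joins two linked agents. Hiding vertices preserves this property.

The mechanism is *non-wasteful* if it returns an inclusion-maximal matching with probability one on every such instance. It is then a 2-approximation. A link $ij$ is *reliable* if, on every such instance, every isolated edge between $V_i$ and $V_j$ is matched with probability one. All links of a non-wasteful mechanism are reliable.

The *naive mechanism* returns a largest matching among those that contain a maximum matching of every $G[V_i]$. We write $\nu^\circ(G)$ for its size. The mechanism $\mathrm{Match}_\Pi$ does the same, with a particular tie-breaking rule, after deleting all external edges that do not cross the bipartition $\Pi$. It is SP [2], and its reliable links are exactly those that cross $\Pi$.

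## 4. Lower bounds

The idea is as follows. In a triangle with three different owners, some vertex must lose. We combine two triangles with the same loser $x$ into a path of seven vertices with $x$ in the middle. Each of the other two agents can get all its vertices matched by deleting some of its edges, but only one of them can have $x$.

The difficulty is that agents hide vertices rather than edges. We therefore replace each vertex by a gadget in which edges can be switched off. The mechanism can see that a gadget has shrunk and may react arbitrarily. We neutralize this reaction with the following theorem of Erdős.

**Lemma 4.1** ([6]). *For all positive integers $r,t$ and every $\delta>0$, if $m$ is large enough, then every subset of $[m]^r$ of size at least $\delta m^r$ contains a box $B_1\times\dots\times B_r$ with $|B_1|=\dots=|B_r|=t$.*

**Theorem 4.2.** *There is an absolute constant $T$ with the following property. Let $f$ be a deterministic SP mechanism on a network in which agents $1,2,3$ form a triangle. Let $U_1,U_2,U_3$ be sets of $T$ names of these agents. Then some instance with vertices from $U_1\cup U_2\cup U_3$ has an isolated external edge that $f$ does not match.*

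*Proof.* Assume that $f$ matches every isolated external edge in all these instances. Let $F$ be the complete tripartite graph with parts $F_1,F_2,F_3$ of size four. To distinguish $F$ from the instances, we speak of its *nodes* and *lines*. There are 96 pairs $(v,e)$ consisting of a node and a line at that node.

**The instances.** Let $m$ be a large constant. For a set $A$ of lines and a vector $\ell\in[m]^{96}$ indexed by these pairs, define $G(A,\ell)$ as follows.

- Each node $v\in F_i$ becomes a *spider* owned by agent $i$. The spider has a center $c_v$. For each line $e$ at $v$ and each $1\le s\le\ell(v,e)$, it has a *leg* consisting of two vertices $q_{v,e,s}$ and $p_{v,e,s}$, with edges $c_vq_{v,e,s}$ and $q_{v,e,s}p_{v,e,s}$.
- Each line $e=uv\in A$ becomes one external edge $\hat e$, joining $p_{u,e,\ell(u,e)}$ to $p_{v,e,\ell(v,e)}$.

Each agent needs at most $T=4(1+16m)$ names, which we assign once and for all from $U_i$. A spider has an odd number of vertices. Deleting its center, or any one vertex $p_{v,e,s}$, leaves a graph with a perfect matching.

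Let $d(A,\ell,v)$ be the number of vertices in the spider of $v$ that are unmatched in $f(G(A,\ell))$. An agent that hides all its legs has four vertices left, so (1) gives

$$\sum_{v\in F_i}d(A,\ell,v)\le4.\tag{2}$$

Color each vector $\ell$ by the entire function $(A,v)\mapsto d(A,\ell,v)$. By (2), the number of colors is bounded independently of $m$ and $f$. Apply Lemma 4.1 to the largest color class. For a sufficiently large absolute constant $m$, we obtain values $\ell^-(v,e)<\ell^+(v,e)$ such that all vectors in the box $\prod_{(v,e)}\{\ell^-(v,e),\ell^+(v,e)\}$ have the same color.

Taking any $\ell$ in this box, define the *scores*

$$\sigma(A,v)=1-d(A,\ell,v),\qquad \sigma_i(A)=\sum_{v\in F_i}\sigma(A,v).$$

**Properties of the scores.** We claim the following.

- **(S1)** Each node has score at most 1, and the scores in each component of $(V(F),A)$ have an even sum. Hence isolated nodes have score at most 0, and $\sigma_1(A)+\sigma_2(A)+\sigma_3(A)$ is even. Moreover, $\sigma_i(A)$ lies between 0 and the number of nodes of $F_i$ covered by $A$.
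- **(S2)** If $A'\subseteq A$ and every line of $A\setminus A'$ has an end in $F_i$, then $\sigma_i(A)\ge\sigma_i(A')$.
- **(S3)** If $A$ is a matching, then $\sigma_i(A)$ equals the number of nodes of $F_i$ covered by $A$.

For (S1), the spiders of a component $C$ form a component of $G(A,\ell)$. Its number of vertices has the parity of $|C|$, and so does its number of unmatched vertices. The bound $\sigma_i(A)\ge0$ is (2).

For (S2), start from $G(A,\ell^+)$. For each $e\in A\setminus A'$, with end $v\in F_i$, let agent $i$ hide the legs indexed by $(v,e,s)$ with $s>\ell^-(v,e)$. This removes $\hat e$. The remaining graph is $G(A',\ell)$ for some $\ell$ in the box, and (1) gives the claim.

For (S3), choose a *root* in each spider of $G(A,\ell^+)$. It is the end of the spider's external edge if there is one, and the center otherwise. For $S\subseteq\{1,2,3\}$, let $G_S$ be obtained by deleting all non-root vertices of the agents outside $S$. Let $z_i$ be the number of nodes of $F_i$ not covered by $A$. We show by induction on $|S|$ that $f(G_S)$ contains $\hat e$ for all $e\in A$, and that $d_i(f(G_S))=z_i$ for all $i\in S$.

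If neither owner of $\hat e$ belongs to $S$, then $\hat e$ is isolated in $G_S$ and is matched by assumption. Now let $i\in S$. By hiding its non-root vertices, agent $i$ produces $G_{S\setminus\{i\}}$, where by induction exactly $z_i$ of its vertices are unmatched. Thus $d_i(f(G_S))\le z_i$ by (1). The spiders of the $z_i$ uncovered nodes are odd components, so each contains an unmatched vertex. Equality therefore holds, and the other spiders of agent $i$ are fully matched. Each of those has odd size and a single external edge, which must then be used. This completes the induction, and $S=\{1,2,3\}$ gives (S3).

**Triangles.** Let $A$ be a triangle of $F$. By (S1), the three agents have scores in $\{0,1\}$ with an even sum. Choose an agent with score 0 and call its node the *loser* of the triangle.

Suppose that the triangle consists of the loser $x\in F_k$, a node $y\in F_i$, and a node $w\in F_j$. On the path $\{xy,yw\}$, agent $k$ still has score 0, by (S2). Agent $i$ has score 1, because it can delete $xy$ and apply (S3). By parity,

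$$\sigma_j(\{xy,yw\})=1.\tag{3}$$

The same statement holds with the roles of $(y,i)$ and $(w,j)$ exchanged.

There are 64 triangles and 12 nodes, so some node $x\in F_k$ is the loser of at least six triangles. The lines opposite $x$ in these triangles form a bipartite graph between two sets of size four. It is not a star, so two of its lines are disjoint. Call them $yw$ and $y'w'$, where $y,y'\in F_i$ and $w,w'\in F_j$. Choose further nodes $y''\in F_i$ and $w''\in F_j$, and let $P$ be the set of lines of this path:

```
node:    w'' --- y' --- w' --- x --- y --- w --- y''
owner:   j       i      j      k     i     j     i
```

**Agents $i$ and $j$ have score 3 on $P$.** First consider $R=\{w'x,xy,yw\}$. Either of the agents $i,k$ can delete $xy$, which leaves a matching, so $\sigma_i(R)=\sigma_k(R)=1$. Agent $j$ can delete $w'x$, so $\sigma_j(R)\ge1$ by (3). Parity gives $\sigma_j(R)=2$.

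Next consider $Q=R\cup\{w''y'\}$. Deleting $xy$ again leaves a matching, so $\sigma_i(Q)=2$ and $\sigma_k(Q)=1$. We have $\sigma_j(Q)\ge\sigma_j(R)=2$, and parity gives $\sigma_j(Q)=3$.

Agent $j$ obtains $Q$ from $P$ by deleting $y'w'$ and $wy''$. Hence $\sigma_j(P)=3$. Reflecting the path, and using the triangle $xy'w'$ in place of $xyw$, gives $\sigma_i(P)=3$.

**Agent $k$ has score 1 on $P$.** Let $P'=P\setminus\{w'x\}$. Either of the agents $i,j$ can delete $y'w'$ and $yw$ from $P'$, which leaves the matching $\{w''y',xy,wy''\}$. Thus $\sigma_i(P')=3$ and $\sigma_j(P')\ge2$.

If $\sigma_j(P')$ were 3, all three nodes of the component $\{w'',y',w'\}$ would have score 1, contradicting (S1). So $\sigma_j(P')=2$, and parity gives $\sigma_k(P')=1$. By (S2), $\sigma_k(P)=1$.

The scores on $P$ add up to 7, which contradicts (S1). ∎

**Corollary 4.3.** *The reliable links of a deterministic or universally SP mechanism form a triangle-free graph. In particular, no such mechanism is non-wasteful on a network that contains a triangle. At most $\lfloor n^2/4\rfloor$ links are reliable, with equality only if they are the pairs that cross a bipartition with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.*

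*Proof.* Fix a triangle of the network and name sets $U_1,U_2,U_3$ as in Theorem 4.2. There are finitely many instances on these names, and every deterministic SP mechanism misses an isolated external edge in one of them. Any lottery over such mechanisms therefore misses some particular isolated external edge with positive probability. The last assertion is Mantel's theorem [9], with its case of equality. ∎

## 5. Deterministic Mechanisms

The proof above uses the fact that an agent's choice at one vertex can free a partner for another of its own vertices. We now show that priorities can stop such influence from coming back, even in the presence of odd cycles.

A *schedule* for $H$ is an ordering $e_1,\dots,e_L$ of its links. An *echo* is a cycle of $H$ whose links appear in increasing order when it is traversed from a suitable agent in a suitable direction. A network is *echo-free* if it has a schedule with no echo.

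Every ordering of a triangle is an echo. On a cycle of length five with consecutive links $a,b,c,d,e$, the schedule $a,c,b,d,e$ has none.

**Meet-and-Match**

1. Give each internal edge weight 1. Give each edge between the two agents of link $e_r$ weight $3^{-r}$.
2. Return a matching of maximum weight, breaking ties by any fixed rule.

The weights have $O(n^2)$ bits, so the mechanism can be implemented in polynomial time.

**Theorem 5.1.** *If the schedule has no echo, then Meet-and-Match is SP and non-wasteful on $H$, and hence provides a 2-approximation.*

*Proof.* All weights are positive, so the output is maximal. We prove strategyproofness.

Write $\omega$ for the weight. Let $M$ be the output on $G$, and let $M''$ be the output on $G-X$, where $X\subseteq V_i$. Let $M'$ be any matching of $G$ that agrees with $M''$ except for internal edges of agent $i$. This includes the outcome of the agent's second stage. Suppose that $u_i(M')>u_i(M)$.

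Some path component $P$ of $M\triangle M'$ then has more vertices of $V_i$ covered by $M'$ than by $M$. One end $v$ of $P$ is a vertex of $V_i$ covered only by $M'$. The other end is not a vertex of $V_i$ covered only by $M$. Direct $P$ away from $v$, so that its first edge belongs to $M'$. For a subpath $Q$, define its *gain* as

$$g(Q)=\omega(Q\cap M')-\omega(Q\cap M).$$

We use three exchange inequalities.

- **(a)** If $Q$ starts at $v$, and either has even length or is all of $P$, then $g(Q)\le0$.
- **(b)** If the first and last edges of $Q$ belong to $M$, then $g(Q)\le0$.
- **(c)** Suppose that $Q$ contains no internal edge of agent $i$ and starts with an edge of $M'$. If it ends with an edge of $M'$, or at the end of $P$, then $g(Q)\ge0$.

In (a) and (b), $M\triangle Q$ is a matching of $G$, and the inequality follows from the optimality of $M$.

In (c), $M''\triangle Q$ is a matching of $G-X$. Indeed, $Q\cap M'=Q\cap M''$, and these edges cover all vertices of $Q$ except possibly the last. If the last vertex is not covered, it is the end of $P$ and is covered only by $M$. It then lies outside $V_i$, so it is present in $G-X$ and unmatched in $M''$. The inequality follows from the optimality of $M''$.

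Call a vertex of $V_i$ on $P$ *balanced* if the subpath from $v$ to it has even length and gain zero. The vertex $v$ is balanced. Let $u$ be the last balanced vertex. It is not the far end of $P$, for it would then be a vertex of $V_i$ covered only by $M$. So $P$ continues from $u$ with an edge of $M'$. As $u$ is balanced, (a) also holds for subpaths that start at $u$ and either have even length or run to the end of $P$.

*Case 1: the edge leaving $u$ is internal.* This edge has weight 1. By (a), it is followed by another edge, of weight at least 1. That edge is also internal, and its far end is balanced. This contradicts the choice of $u$.

*Case 2: the edge leaving $u$ is external.* Let $Q$ be the subpath from $u$ to the next vertex of $V_i$, or to the end of $P$ if there is no such vertex. It contains no internal edge of agent $i$.

Replacing each vertex by its owner turns $Q$ into a walk in $H$, with internal edges regarded as loops. Repeatedly delete two consecutive steps that use the same link or the same loop. The result is again a walk, with the same ends. Let $h_1,\dots,h_t$ be the edges of $Q$ that survive.

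The deleted edges form stretches of even length and gain zero before, between, and after the survivors. Consequently the survivors alternate between $M'$ and $M$, starting with $M'$. Consecutive survivors have different weights, because distinct links have distinct weights below 1, and loops at distinct agents cannot be consecutive in a walk. We claim that

$$\omega(h_1)<\omega(h_2)<\dots<\omega(h_t).\tag{4}$$

If $t\ge2$, apply (a) to the subpath from $u$ through $h_2$. This gives $\omega(h_1)\le\omega(h_2)$, and the inequality is strict.

For $1<s<t$, apply (b) or (c) to the subpath from $h_{s-1}$ through $h_{s+1}$. In either case,

$$\omega(h_s)\le\omega(h_{s-1})+\omega(h_{s+1}).$$

If $\omega(h_{s-1})<\omega(h_s)$, then $\omega(h_{s-1})\le\omega(h_s)/3$, and hence $\omega(h_{s+1})\ge2\omega(h_s)/3$. The weights are powers of 3 and consecutive ones differ, so $\omega(h_{s+1})>\omega(h_s)$. This proves (4).

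Suppose that $Q$ ends in $V_i$. The reduced walk is then closed at $i$. By (4), only its last step could be a loop. That would be a loop at $i$, and $Q$ contains none. If $t\ge1$, we therefore have a closed walk in $H$ whose links have strictly increasing weights. Its first repeated agent closes a cycle, which read backwards is an echo. Hence $t=0$. But then $Q$ has even length and gain zero, so its end is balanced, a contradiction.

Suppose instead that $Q$ ends outside $V_i$. It then runs to the end of $P$, and (a) and (c) give $g(Q)=0$. The reduced walk has distinct ends, so $t\ge1$. By (4), the sum

$$g(Q)=\omega(h_1)-\omega(h_2)+\omega(h_3)-\cdots$$

is positive for odd $t$ and negative for even $t$. This is the final contradiction. ∎

The deterministic lower bound of 2 in [2] uses only two agents. The ratio in Theorem 5.1 is therefore optimal among deterministic SP mechanisms on every echo-free network that has a link.

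We next show that a different choice of distinct link weights cannot reach any further networks. A *switch* is a path of three vertices with a common owner, with at most one external edge at each end and none in the middle. If all three vertices are matched, then exactly one internal edge and exactly one of the external edges are used.

**Theorem 5.2.** *Assign distinct positive weights to the links of $H$, and for each agent a positive weight to its internal edges. Suppose that a mechanism on $H$ is SP and always returns a matching of maximum weight. Then the schedule that lists the links by decreasing weight has no echo.*

*Proof.* Suppose that $j=a_0,a_1,\dots,a_k=j$ is an echo, with link weights $\omega_1>\dots>\omega_k$. A *lap* is a path with edges $b_1,\dots,b_k$ whose vertices are owned by $a_0,\dots,a_k$ in this order. All switches below belong to $j$.

On a path with strictly decreasing positive weights, the unique maximum weight matching consists of the first edge, the third edge, and so on. To see this, group the edges into consecutive pairs.

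*Case 1: $k$ is odd.* Let $G$ be a path consisting of an edge $b_0$ from agent $a_1$ to agent $j$, then a switch, then a lap that starts at the right end of the switch. If $j$ hides the left and middle vertices of the switch, the lap is matched perfectly. By (1), the output on $G$ must cover all vertices of $j$.

Such a matching contains one internal edge, exactly one of $b_0$ and $b_1$ (both of weight $\omega_1$), and $b_k$. It is strictly lighter than the matching that consists of $b_0$, the right edge of the switch, and $b_2,b_4,\dots,b_{k-1}$. This is a contradiction.

*Case 2: $k$ is even.* Put

$$W_1=\omega_1+\omega_3+\dots+\omega_{k-1},\qquad W_2=\omega_2+\omega_4+\dots+\omega_k.$$

Choose $r$ with $r(W_1-W_2)>\omega_k$. Let $G$ be a path consisting of an edge $b_k^0$ from agent $a_{k-1}$ to agent $j$, followed $r$ times by a switch and a lap. Denote the edges of lap $s$ by $b_1^s,\dots,b_k^s$.

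If $j$ hides the middle and right vertices of every switch, what remains is $b_k^0$ and the $r$ paths $b_2^s,\dots,b_k^s$. All are matched perfectly. By (1), the output $M$ on $G$ covers all vertices of $j$. It thus has $r$ internal edges, it contains $b_k^r$, and for each $s$ it contains exactly one of $b_k^{s-1}$ and $b_1^s$.

There is a matching with $r$ internal edges and external weight $rW_1$. We show that the external weight of $M$ is smaller, using the fact that every lap contributes at most $W_1$.

- If $b_k^0\notin M$, it suffices to note that the last lap contributes less than $W_1$.
- If $b_k^s\in M$ for all $0\le s\le r$, the external weight is at most $\omega_k+rW_2<rW_1$.
- Otherwise, let $s\ge1$ be least with $b_k^s\notin M$. Lap $s$ uses neither its first nor its last edge, so it contributes at most $W_2-\omega_k$. The total is at most $W_2+(r-1)W_1<rW_1$.

In every case $M$ is not of maximum weight. ∎

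It remains to exhibit echo-free networks. Recall that a homomorphism from $H$ to $H'$ maps agents to agents and links to links.

**Lemma 5.3.** *A network $H$ is echo-free if*

1. *it has maximum degree $\Delta$ and no cycle of length at most $\Delta+1$, or*
2. *it has a homomorphism to an echo-free network $H'$.*

*Proof.* For the first part, Vizing's theorem gives a proper coloring of the links with $\Delta+1$ colors. Schedule the color classes one after another. Along an echo the colors would strictly increase, so an echo would have length at most $\Delta+1$.

For the second part, order the links of $H$ by the positions of their images in an echo-free schedule of $H'$. The links with a given image form a bipartite graph. Order them lexicographically by the indices of their two agents, taking the two sides in a fixed order. Of two such links that share an agent, the earlier is then the one whose other agent has the smaller index.

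Suppose that there is an echo, and split it into maximal runs of links with the same image. A run of even length ends at an agent with the same image as its starting agent and a larger index. Since the echo returns to its start, not all runs are even. The images of the odd runs form a nonempty closed walk in $H'$ with strictly increasing links. This walk contains an echo, a contradiction. ∎

**Corollary 5.4.** *A deterministic non-wasteful SP mechanism exists on all bipartite networks, all cycles of length at least five, and some networks of arbitrarily large chromatic number. On a network of minimum degree greater than $3n/8$, one exists if and only if the network is triangle-free.*

*Proof.* We apply Theorem 5.1 and Lemma 5.3. A bipartite network maps to a single link, and cycles of length at least five satisfy the first condition of the lemma.

For every $c$ there is a $\Delta$ such that some graphs of maximum degree at most $\Delta$ and chromatic number at least $c$ have arbitrarily large girth [4]. Once the girth exceeds $\Delta+1$, they satisfy the first condition too.

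Finally, every triangle-free graph on $n$ vertices with minimum degree greater than $3n/8$ has a homomorphism to the cycle of length five [8]. The converse is Corollary 4.3. ∎

## 6. Randomized mechanisms

On a bipartite network, $\mathrm{Match}_\Pi$ is more than non-wasteful: it matches as many vertices as the naive mechanism. No other network allows this guarantee, even if we ask only for strategyproofness in expectation.

**Theorem 6.1.** *There is a mechanism $f$ on $H$ that is SP in expectation and satisfies $\mathbb E|f(G)|\ge\nu^\circ(G)$ for every instance $G$ on $H$ if and only if $H$ is bipartite.*

*Proof.* If $H$ has a bipartition $\Pi$, then $\mathrm{Match}_\Pi$ deletes no edges and has the required properties.

Conversely, suppose that agents $1,\dots,m$ form an odd cycle in this order, and that $f$ exists. Consider the sequence

$$3,\ 2,\ 3,\ 4,\ \dots,\ 2m-1,\ 2m,\ 2m-1,$$

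which has $2m+1$ terms and whose $t$-th term is $t$ for $2\le t\le2m$. Read the terms modulo $m$, as agents. Consecutive terms are linked. Let $G$ be the path formed by $2m+1$ switches joined end to end, where the owner of each switch is the corresponding term. It has an odd number of vertices.

For each of the $m$ agents, either its first or its last switch has an even position. Indeed:

- Agent 1 owns only switch $m+1$.
- The first switch of an even agent $i$ is switch $i$.
- The last switch of an odd agent $i\ge3$ is switch $i+m$.

Fix an agent $i$. If its first switch has an even position, let $X$ consist of the left and middle vertices of that switch. Otherwise, let $X$ consist of the middle and right vertices of its last switch. In both cases, all remaining vertices of $i$ lie in one component of $G-X$. This component consists of an odd number of full switches and one more vertex, so it is a path with an even number of vertices.

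Take every other edge of each component of $G-X$, starting with the first. This gives a maximum matching with an internal edge in each full switch, so $\nu^\circ(G-X)$ is the size of a maximum matching. Hence $f(G-X)$ is a maximum matching with probability one, and it covers the even component.

By (1), $d_i(f(G))=0$. This holds for every agent, which is impossible because $G$ has an odd number of vertices. ∎

We close with a consequence of Theorem 4.2 for approximation on the complete network. Call a deterministic mechanism *local* if its decision to match an isolated external edge depends only on the names of the two ends. Examples are $\mathrm{Match}_\Pi$ and every mechanism that treats connected components separately.

**Corollary 6.2.** *Consider the complete network with $n\ge3$ agents. No local deterministic SP mechanism has a finite approximation ratio. No lottery over such mechanisms has a ratio smaller than $2-1/\lceil n/2\rceil$.*

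*Proof.* By Theorem 4.2, a local deterministic SP mechanism misses some isolated edge. It then misses that edge when it is the entire instance, which proves the first claim.

For the second claim, fix $\delta>0$. Choose $m$ by Lemma 4.1 with $r=3$ and $t=T$, and fix $m$ names for each agent. Given a local deterministic SP mechanism, join two names of different agents if the mechanism matches an isolated edge between them.

For any three agents, this graph has fewer than $\delta m^3$ triangles on their names. Otherwise Lemma 4.1 would give sets $U_1,U_2,U_3$ of size $T$ that are completely joined to one another, contrary to Theorem 4.2.

Choose one name per agent, independently and uniformly. With probability at least $1-\delta\binom n3$, the chosen names span no triangle, and so by Mantel's theorem they span at most $\lfloor n^2/4\rfloor$ edges. A uniformly random instance consisting of one external edge on the fixed names is therefore matched with probability at most

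$$\frac{\lfloor n^2/4\rfloor}{\binom n2}+\delta\binom n3 .$$

Averaging over the lottery, some fixed instance with one edge is matched with at most this probability. Let $\delta\to0$, and note that $\binom n2/\lfloor n^2/4\rfloor=2-1/\lceil n/2\rceil$. ∎

Ashlagi et al. [2] conjectured that deterministic SP mechanisms have no constant ratio for three or more agents, and guessed that 2 is the best randomized ratio. Corollary 6.2 proves the first statement for local mechanisms, and the second asymptotically for lotteries over them. It does not decide either statement for arbitrary mechanisms.

## Discussion

The bipartition in Mix-and-Match does more than strategyproofness requires, since some networks with odd cycles can be served without waste. But triangles cannot be served by any deterministic or universally SP mechanism, and the largest triangle-free graphs are bipartite. An exchange that is confined to a given network may thus do without a bipartition. An exchange that wants as many reliable pairs of hospitals as possible must use one.

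The results are insensitive to the details of what a hospital may do. The impossibility results need only a hospital that performs some internal exchanges first and reports everyone else. The proof of Theorem 5.1 allows it to hide any set of vertices and then to rearrange all its internal exchanges, including those chosen by the mechanism.

The constant $T$ in Theorem 4.2 is enormous, because the proof must handle mechanisms that react arbitrarily to the sizes of the gadgets. It would be useful to know how large hospitals must be before waste becomes unavoidable.
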